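# OPTIMAL ESTIMATION OF FRACTAL INDEX FROM A STYLUS TRACE

Claude

*Autonomous unpublished manuscript*

A stylus records the height at which its tip comes to rest on a rough surface. We determine how much this nonlinear record reveals about the fractal index $\alpha$ of a stationary Gaussian profile ($d=1$) or surface ($d=2$), scanned without noise over a fixed interval or square. The spectral density is assumed to follow a power law with relative error $O(|\omega|^{-\beta})$. For a parabolic tip of radius $r\to0$, and $\beta\ge d/2$, the minimax rate is $r^{d/(4-\alpha)}$, with no logarithmic factor. An explicit estimator attains it uniformly over compact subsets of $0<\alpha<2$. The rate is unattainable when $\beta<d/2$. The lower bounds rest on an inequality showing that the law of the trace can be Lipschitz in $\alpha$, in Hellinger distance, even though the laws of the surface are mutually singular. It follows that no fixed conical, pyramidal or parabolic tip, however sharp, permits consistent estimation. A flat, square tip narrower than the scan, on the other hand, recovers $\alpha$ exactly.

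*Key words and phrases.* Fractal dimension, fractal index, Gaussian field, Hellinger distance, minimax rate, morphological closing, stylus.

## 1. Introduction.

**1.1. *General motivation.*** Let $X$ be a continuous stationary Gaussian field on $\mathbb R^d$ whose covariance satisfies $\gamma(0)-\gamma(t)\sim\text{const}\cdot|t|^\alpha$ as $t\to0$, where $0<\alpha<2$. Its graph has dimension $d+1-\alpha/2$. Chan, Hall and Poskitt (1995) showed that, when $d=1$ and under mild further conditions, $\alpha$ can be estimated consistently from the path on a fixed interval.

In their Section 1.4 they observed that an engineer does not see the path. A stylus smooths it nonlinearly and passes over narrow crevices. They advised working at distances of several stylus widths, and left the stylus out of their theory. This raises two questions. Does consistency survive the measurement? If not, how accurately can $\alpha$ be estimated with a stylus of given size? We answer both.

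**1.2. *Relationship between surface and trace.*** A stylus whose tip has shape $\phi$ records

$$Y(t)=\sup_{s\in\mathbb R^d}\{X(s)-\phi(s-t)\},\qquad t\in I=[-1,1]^d. \tag{1.1}$$

We call $Y$ the *trace*, and a maximiser $s$ a *contact point*. The usual model for a rounded tip of radius $r$ is $\phi(v)=|v|^2/(2r)$. The rise of the tip matches the roughness of the surface at the *contact length*

$$\ell=\ell(\alpha)=r^{2/(4-\alpha)}. \tag{1.2}$$

Letting $r\to0$ is equivalent to fixing the stylus and shrinking the amplitude of the surface, as in polishing.

One might guess that the trace is worth about $\ell^{-d}$ observations. However, it retains the exact positions and heights of the contact points, which depend on oscillations at every scale. In the surface itself, the oscillations at scale $u$ carry information of order $u^{-d}$. The difficulty is to show that almost none of this survives for $u\ll\ell$. For a flat tip, infinitely much does survive.

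**1.3. *Summary.*** Section 2 states the results, for $d=1,2$. Theorem 2.1 bounds the error of an estimator that works at the contact length and needs no knowledge of $\alpha$ or of the amplitude. Theorem 2.2, our main result, bounds the information that a trace carries about each scale. It applies to cones, pyramids and power-law tips. Theorem 2.3 deduces that the minimax rate for a parabolic tip is $\ell^{d/2}$ precisely when the spectral remainder has exponent $\beta\ge d/2$. Theorem 2.4 treats a fixed stylus. Proofs are in Section 3.

**1.4. *Engineering and statistical background.*** The closest work known to us is that of Lechenault et al. (2010). They obtained the length (1.2) by a scaling argument, confirmed it numerically, and found that tip smoothing inflates the apparent exponent. They left open the reconstruction of the statistical properties of a surface from its smoothed profile. Jacobs, Junge and Pastewka (2017) discuss tip artefacts in spectra, and Chan, Hall and Poskitt refer to Hall (1995) for mathematical effects of smoothing. Statistical theory has mainly concerned point samples, with or without additive noise; see Lang and Roueff (2001), Gloter and Hoffmann (2007) and Gneiting, Ševčíková and Percival (2012). We know of no earlier minimax rate or information bound for (1.1).

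Several ingredients are borrowed. Morphological operations have long been used to measure roughness [Dubuc et al. (1989), Balagurunathan and Dougherty (2003)]. For Brownian motion, the contact points of parabolas and cones were studied by Groeneboom (1989) and Abramson and Evans (2014). Our use of Cameron–Martin shifts to estimate the probability of a near maximum follows Molchan (1999). Lemma 3.2 is a local reproducing formula in the spirit of Rychkov (2001). Displacing a coarse field relative to a fine one is a device used by Bramson, Ding and Zeitouni (2016). The result for a flat tip is close to the theorem of Benigni et al. (2018) on the record set of fractional Brownian motion.

## 2. Methodology and basic properties.

**2.1. *The model.*** Throughout, $d\in\{1,2\}$ and $J$ is a nondegenerate compact interval in $(0,2)$. The field $X$ has an unknown constant mean and covariance $\gamma(t)=\int e^{i\omega\cdot t}f(\omega)\,d\omega$. For $\beta>0$ and $L\ge1$, let $\mathcal F(\alpha,\beta,L)$ be the class of $f$ such that, for some $c$ and all $\omega\neq0$,

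$$L^{-1}\le(1+|\omega|)^{d+\alpha}f(\omega)\le L,\qquad \big||\omega|^{d+\alpha}f(\omega)-c\big|\le L|\omega|^{-\beta}. \tag{2.1}$$

Necessarily $L^{-1}\le c\le L$, and the class shrinks as $\beta$ increases. Matérn fields satisfy (2.1) with $\beta=2$. We write $B(s,v)$ for a closed ball.

**2.2. *Methodology.*** Let the tip be parabolic with known radius $r$. Its trace determines the traces of blunter parabolic tips. Put $Y_1=Y$ and, for $k=2,4$,

$$Y_k(t)=\max_{t'\in I}\Big\{Y(t')-\frac{|t-t'|^2}{2(k-1)r}\Big\}.$$

For $k=1,2,4$, define

$$Z_k(s)=\min_{t\in\frac34I}\Big\{Y_k(t)+\frac{|s-t|^2}{2kr}\Big\},\qquad V_k=\int_{\frac12I}Z_k(s)\,ds .$$

Apart from edge effects, $Z_k$ is the *closing* of $X$, the lower boundary of the region that a tip of radius $kr$ can reach. The volume between $Z_k$ and $X$ grows like $k^q$, where $q=\alpha/(4-\alpha)$. This volume is unchanged by tilting the surface, which is what allows us to cover all $\alpha<2$.

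Let $2^{\hat q}$ be the ratio $(V_4-V_2)/(V_2-V_1)$, truncated to $[1,2]$ and set to 1 if undefined. Our estimator is

$$\hat\alpha=4\hat q/(1+\hat q).$$

**THEOREM 2.1.** *There is a constant $C=C(J,\beta,L)$ such that, for all $0<r\le1$, $\alpha\in J$ and $f\in\mathcal F(\alpha,\beta,L)$,*

$$E(\hat\alpha-\alpha)^2\le C(\ell^{d}+\ell^{2\beta}).$$

**2.3. *Information.*** To separate scales, fix a smooth radial probability density $\psi$, supported in $B(0,1)$, whose Fourier transform $\hat\psi$ is nonnegative. With $W$ a white noise on $\mathbb R^d\times(0,1]$, put

$$X_\sigma(s)=\int_0^1\!\!\int\psi\Big(\frac{s-y}{u}\Big)\,\sigma(u)\,u^{-(d+1)/2}\,W(dy,du). \tag{2.2}$$

Thus $\sigma(u)$ is the amplitude at scale $u$, and $\sigma(u)=u^{\alpha/2}$ gives fractal index $\alpha$. We assume that $\sigma$ is measurable and that, for constants $A\ge1$ and $0<H_1\le H_2<1$,

$$\sigma(1)\le A,\qquad A^{-1}(v/u)^{H_1}\le\sigma(v)/\sigma(u)\le A(v/u)^{H_2}\quad(0<u\le v\le1). \tag{2.3}$$

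The tip $\phi$ is to be continuous and nonnegative, with $\phi(0)=0$. For some $\ell\in(0,1]$, all $v$, and all $|x|\le\ell$, we require

$$\phi(v)\ge\frac{|v|}{A}-A,\qquad \phi(v+x)-\phi(v)\le\frac{A|x|}{\ell}\Big\{\sigma(\ell)+\phi(v)-\min_{B(v,\ell)}\phi\Big\}. \tag{2.4}$$

If $\phi(v)=|v|^p/r$ with $p\ge1$ and $r\le1$, and if $\sigma(\ell)\asymp\ell^p/r$, then (2.4) holds with $A$ independent of $r$. To see this, consider $|v|\le2\ell$ and $|v|>2\ell$ separately. Any fixed power-law tip, cone, pyramid or cone with rounded apex satisfies (2.4) with $\ell=1$ and some $A$.

Let $P_\sigma$ be the law of the trace of $X_\sigma$, and let $d_H(P,P')=\{\int(\sqrt{dP}-\sqrt{dP'})^2\}^{1/2}$.

**THEOREM 2.2.** *Suppose that $\sigma_0$ and $\sigma_1$ both satisfy (2.3) and (2.4), with the same $\phi$ and $\ell$. There are constants $C,\kappa>0$, depending only on $A$, $H_1$, $H_2$ and $\psi$, such that*

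$$d_H(P_{\sigma_0},P_{\sigma_1})\le C\ell^{-d/2}\int_0^1\Big|\log\frac{\sigma_1(u)}{\sigma_0(u)}\Big|\,\min\Big\{\Big(\frac u\ell\Big)^{\kappa},\Big(\frac\ell u\Big)^{d/2}\Big\}\,\frac{du}{u}.$$

The information is therefore concentrated at the contact length, and decays polynomially on either side of it.

**2.4. *Optimal rates.*** Taking the infimum over all estimators based on the trace, define

$$\mathcal R(r)=\inf_{\tilde\alpha}\ \sup_{\alpha\in J}\ \sup_{f\in\mathcal F(\alpha,\beta,L)}\ell(\alpha)^{-d}\,E(\tilde\alpha-\alpha)^2 .$$

**THEOREM 2.3.** *Let the tip be parabolic, let $L$ be sufficiently large given $J$ and $\beta$, and let $r$ be sufficiently small.*

(i) *If $\beta\ge d/2$, then $C^{-1}\le\mathcal R(r)\le C$. Thus the minimax rate is $r^{d/(4-\alpha)}$, and $\hat\alpha$ attains it.*

(ii) *If $\beta<d/2$, then $\mathcal R(r)\ge r^{-\eta}$ for some $\eta>0$.*

*Both lower bounds also hold for $\phi(v)=|v|^p/r$, $p\ge1$, with $\ell(\alpha)=r^{2/(2p-\alpha)}$.*

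**2.5. *Discussion.*** We now fix the stylus and ask whether consistency is possible. Write $P_\alpha$ for $P_\sigma$ when $\sigma(u)=u^{\alpha/2}$. The corresponding fields have covariance $\gamma(0)-\text{const}\cdot|t|^\alpha$ plus an infinitely differentiable remainder, and satisfy (2.1) for every $\beta$ and a suitable $L$.

**THEOREM 2.4.** (i) *Let $\phi$ satisfy (2.4) with $\ell=\sigma(\ell)=1$. Then $d_H(P_\alpha,P_{\alpha'})\le C|\alpha-\alpha'|$ for $\alpha,\alpha'\in J$. No sequence of estimators based on the trace is consistent for all $\alpha\in J$. Moreover, every estimator $\tilde\alpha$ satisfies $P_\alpha(\tilde\alpha=\alpha)=0$ for all but countably many $\alpha$.*

(ii) *Let $\phi=0$ on $[-\rho,\rho]^d$ and $\phi=\infty$ elsewhere, where $0<\rho<1$. Suppose that $f$ satisfies the first condition in (2.1). Let $\Delta_n$ be the largest absolute increment of $Y$ between neighbouring points of the grid of width $2^{-n}$ on the first coordinate axis in $I$. Then $-2n^{-1}\log_2\Delta_n\to\alpha$ with probability 1.*

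In this idealised setting a blunt punch is thus infinitely more informative than the sharpest cone.

Some questions remain. We have not found the exact rate when $\beta<d/2$, and for tips that are not parabolic Theorem 2.3 gives only lower bounds. When $d=2$ the upper bound requires a scan of the whole square. It also assumes a continuous, noise-free record, whereas the lower bounds apply a fortiori to sampled or noisy records.

## 3. Proofs.

Constants $C$ depend only on the quantities fixed in the theorem at hand. Constants $C_\eta$ may depend also on an arbitrarily small $\eta>0$. We write $O(v^\infty)$ for a quantity that is $O(v^n)$ for every $n$, and $d_{TV}$ for total variation distance.

Bounds on Gaussian suprema follow from Dudley's entropy bound, Borell's inequality and a union bound [Adler and Taylor (2007), Chapters 1 and 2]. We fix a smooth function $\chi$, with $0\le\chi\le1$, that equals 1 on $B(0,\frac12)$ and vanishes for $|t|\ge1$.

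**LEMMA 3.1.** *Let $W$ be an isonormal Gaussian process on a Hilbert space.*

(a) *The laws of $W$ and $W+h$ are within $\|h\|$ in total variation, and*

$$P(W+h\in E)\le e^{\|h\|^2/(2\eta)}P(W\in E)^{1-\eta}.$$

(b) *Let $\Gamma=\sum\lambda_ie_i\otimes e_i$ be of trace class, with the $e_i$ orthonormal and $\lambda_i>-1$. Put $|\Gamma|^2=\sum\lambda_i^2$ and $\Xi=\sum\lambda_i\{W(e_i)^2-1\}$. Let $\mathcal L$ be the likelihood ratio of covariance $\mathrm{Id}+\Gamma$ to covariance $\mathrm{Id}$. Then*

$$\|\mathcal L-1-\tfrac12\Xi\|_1\le C|\Gamma|^2,$$

*and the same bound holds in $L^2$ if $|\Gamma|\le\frac12$. The Hellinger distance between the two laws, and $\|\Xi\|_4$, are at most $C|\Gamma|$.*

PROOF. Part (a) follows from the Cameron–Martin formula and Hölder's inequality. For (b), if $|\Gamma|\le\frac12$ then direct calculation gives

$$\|\mathcal L-1-\tfrac12\Xi\|_2^2=\prod(1-\lambda_i^2)^{-1/2}-1-\tfrac12|\Gamma|^2\le C|\Gamma|^4 .$$

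Also $|\sqrt{\mathcal L}-1|\le|\mathcal L-1|$. When $|\Gamma|>\frac12$ the $L^1$ and Hellinger bounds are trivial. The bound on $\|\Xi\|_4$ is the usual one for sums of independent variables. □

### 3.1. *Proof of Theorem 2.1.*

We may take $EX=0$, $\beta\le d/2$ and $r$ small. Except with probability $Ce^{-1/(Cr^2)}$, we have $|X(s)|\le c_0(1+|s|)/r$ for all $s$, where $c_0$ is a small absolute constant. On that event, a tip of radius at most $4r$ placed over $I$ makes contact within $\frac14$ of its axis. Hence $Y_k$ agrees on $\frac34I$ with the trace for radius $kr$. For $s\in\frac12I$, the unrestricted minimum of that trace plus $|s-t|^2/(2kr)$ is attained within $\frac14$ of $s$. We may therefore replace $Z_k$ by the unrestricted closing.

Now replace $X$ by $\ell^{-\alpha/2}X(\ell\,\cdot)$. The radius becomes 1, and $\frac12I$ becomes a cube $D$ of side $N=1/\ell$. With $f_c=c|\omega|^{-d-\alpha}$, the new spectral density $\tilde f$ satisfies

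$$C^{-1}(1+|\omega|)^{-4}\le\tilde f\le L|\omega|^{-d-\alpha},\qquad|\tilde f-f_c|\le L\ell^\beta|\omega|^{-d-\alpha-\beta}. \tag{3.1}$$

By convex duality,

$$G(s):=Z_k(s)-X(s)=\max_\mu\int\Big\{X(s+x)-X(s)-\frac{|x|^2}{2k}\Big\}\mu(dx), \tag{3.2}$$

where $\mu$ ranges over probability measures with mean zero. Thus $G$ is convex in $X$ and is unchanged when an affine function is added to $X$.

Put $M_s=1+\sup_x|X(s+x)-X(s)|/(1+|x|)$. It has uniformly Gaussian tails for all fields with stationary increments and spectral density at most $C|\omega|^{-d-\alpha}$. Clearly $0\le G(s)\le CM_s^2$. The integrand in (3.2) is majorised by an affine function $G(s)+b\cdot x$, with equality on the support of a maximiser $\mu_s$. Taking $x=-M_sb/|b|$ gives $|b|\le CM_s$. Consequently $\mu_s$ is supported in $B(0,CM_s)$.

*Variance.* Choose $\mu_s$ measurably. A subgradient of $\int_DG$ is the signed measure $\nu=\int_D\{\mu_s(\cdot-s)-\delta_s\}\,ds$. The Gaussian Poincaré inequality gives

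$$\operatorname{var}\int_DG\le E\int|\hat\nu|^2\tilde f .$$

Since $\mu_s$ has mean zero, Taylor's formula yields $\nu=\sum_{i,j}\partial_i\partial_j\nu^{ij}$. Here $\nu^{ij}=\int_D\nu_s^{ij}\,ds$, and $\nu^{ij}_s$ is a signed measure on $B(s,CM_s)$ of total variation at most $CM_s^2$. Use this representation for $|\omega|\le1$. As $d+\alpha<4$,

$$|\hat\nu|^2\tilde f\le C\Big(|\hat\nu|^2+\sum|\hat\nu^{ij}|^2\Big)(1+|\omega|^2)^{-(d+\alpha)/2}.$$

The last factor is the spectral density of a Matérn covariance, which is bounded by $Ce^{-|t|/2}$. Therefore

$$\operatorname{var}\int_DG\le C\int_D\int_DE\big\{M_s^2M_{s'}^2e^{C(M_s+M_{s'})}\big\}e^{-|s-s'|/2}\,ds\,ds'\le CN^d. \tag{3.3}$$

*Bias.* Let $m(g)$ be the value of $EG(0)$ for spectral density $g$. By Jensen's inequality, $m$ is increasing in $g$. By self-similarity,

$$m(f_c)=m_\alpha c^{2/(4-\alpha)}k^q .$$

The constant $m_\alpha$ is bounded on $J$, and two-point measures $\mu$ show that it is bounded away from zero.

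Put $\varepsilon=L^2\ell^\beta$ and $f_*=|\tilde f-f_c|\,1(|\omega|<1)$. By (3.1),

$$\tilde f\le(1+\varepsilon)f_c+f_*,\qquad(1-\varepsilon)f_c\le\tilde f+f_*,\qquad\int|\omega|^4f_*\le C\ell^\beta .$$

To prove that $m(\tilde f)=m(f_c)+O(\ell^\beta)$, it is therefore enough to show that

$$m(g+f_*)-m(g)\le C\ell^\beta\qquad\text{for } g=\tilde f\text{ and }g=(1+\varepsilon)f_c. \tag{3.4}$$

Let $X$ and $U$ be independent, with spectral densities $g$ and $f_*$, and normalised to vanish at 0. Define $G_n$ as $G(0)$ with $\mu$ restricted to $B(0,n)$, so that $G_0=0$. Put $F_n=G_n-G_{n-1}$. This vanishes once $n-1\ge CM_0$, so $\|F_n\|_2\le Cn^{-8}$ for both $X$ and $X+U$.

Furthermore $F_n(X+U)=F_n(X+U_n)$, where $U_n(x)=\chi(x/2n)\{U(x)-x\cdot\nabla U(0)\}$. Since $g\ge C^{-1}(1+|\omega|)^{-4}$, the squared Cameron–Martin norm of $U_n$ is at most $C(\|U_n\|_2^2+\|\nabla^2U_n\|_2^2)$. Its mean is at most $Cn^6\int|\omega|^4f_*$. That mean is the trace of the covariance perturbation $\Gamma$, and so bounds $|\Gamma|$. By Lemma 3.1(b), the laws of $X$ and $X+U_n$ are within $Cn^6\ell^\beta$ in Hellinger distance. The Cauchy–Schwarz inequality gives

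$$|EF_n(X+U)-EF_n(X)|\le Cn^{-2}\ell^\beta,$$

and summing over $n$ proves (3.4).

Thus $N^{-d}\int_DG$ differs from $m_\alpha c^{2/(4-\alpha)}k^q$ by $O(\ell^{d/2}+\ell^\beta)$ in $L^2$. The integral of $X$ cancels from $V_4-V_2$ and $V_2-V_1$. The ratio of the corresponding limits is $2^q$, and its denominator is bounded away from zero. The error of the truncated ratio is at most a constant multiple of the errors in numerator and denominator. This proves the theorem. □

### 3.2. *Proof of Theorem 2.2.*

We first reduce the theorem to a bound on the conditional expectation of a Gaussian score, one scale at a time. At a scale far below $\ell$ we then show that few locations matter (Lemma 3.5), and that changing the amplitude barely alters the law of the peaks (Lemma 3.7). Together these facts make the information small (Lemma 3.8).

Write $X_{v,R}$ for the part of (2.2) with $v<u\le R$. Write $\mathcal Kh$ for the function obtained on replacing $W(dy,du)$ by $h(y,u)\,dy\,du$. The closed $k$-neighbourhood of a set $E$ is denoted by $E^k$.

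**LEMMA 3.2.** *If $g\in C_c^2$ and $0<v\le1$, there is a function $h$, linear in $g$ and supported in $(\operatorname{supp}g)^{2v}\times(0,v]$, such that $\mathcal Kh=g$ and*

$$\|h\|\le C\sigma(v)^{-1}v^{-d/2}\big(\|g\|_2+v^2\|\nabla^2g\|_2\big).$$

PROOF. Let $v_n=2^{-n}v$, and let $\psi_n$ be the average of $u^{-d}\psi(\cdot/u)$ over $v_{n+1}<u\le v_n$. Put $g_0=g$ and $g_{n+1}=g_n-\psi_n*g_n$. Since $0\le1-\hat\psi_n(\omega)\le\min(1,v_n^2|\omega|^2)$, we have $\|g_n\|_2\le Cv_n^2\|\nabla^2g\|_2$ for $n\ge1$. Define

$$h(y,u)=\frac{g_n(y)}{v_{n+1}\sigma(u)u^{(d-1)/2}},\qquad v_{n+1}<u\le v_n .$$

Then $\mathcal Kh=\sum\psi_n*g_n=g$, and $\|h\|^2\le C\sigma(v)^{-2}v^{-d}\sum2^{n(d+2H_2)}\|g_n\|_2^2$. The bound follows because $d+2H_2<4$. □

#### *Reduction to a score bound.*

We make two approximations. First, take $W$ periodic in $y$, with large integer period $T$, and let $\mathbb T$ be the torus. This does not change the law of the field on $|s|\le T/3$. By (2.3) and (2.4), with or without periodicity,

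$$P(\text{some contact point has }|s|>m)\le Ce^{-m^2/C}. \tag{3.5}$$

So the law of the trace converges in total variation as $T\to\infty$, and a bound uniform in $T$ suffices.

Second, let $\eta_0=\frac12\min(H_1,1-H_2)$. Replace $\sigma_1(u)$ by the median of $\sigma_1(u)$ and the two numbers $\sigma_0(u)\max(1,nu)^{\pm\eta_0}$. The new function lies between $\sigma_0$ and $\sigma_1$. It satisfies (2.4), and (2.3) with exponents $H_1-\eta_0$ and $H_2+\eta_0$, which we rename $H_1,H_2$. As $n\to\infty$ the fields converge uniformly in probability, and hence so do their traces. Since $d_H$ is weakly lower semicontinuous, we may assume that $\log(\sigma_1/\sigma_0)$ is bounded and vanishes near 0.

Put $\sigma_\theta=\sigma_0^{1-\theta}\sigma_1^\theta$. Fix $\theta\in[0,1]$, and write $\sigma=\sigma_\theta$ and $X=X_\sigma$. Lemma 3.2 provides $h_{y,u}$, supported in $B(y,3u)\times(0,u]$, with

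$$\mathcal Kh_{y,u}=\sigma(u)\psi\{(\cdot-y)/u\},\qquad\|h_{y,u}\|\le C.$$

Define

$$S_{y,u}=W(h_{y,u})^2-\|h_{y,u}\|^2,\qquad S(u,E)=u^{-d}\int_ES_{y,u}\,dy .$$

The functions $h_{y,u}$ and $h_{y',u}$ are orthogonal when $|y-y'|>6u$. Hence Lemma 3.1(b) gives

$$\|S(u,E)\|_4\le C(u^{-d}|E|)^{1/2}. \tag{3.6}$$

The field acquires the law of $X_{\sigma_{\theta'}}$ if $W$ is given covariance

$$\mathrm{Id}+\iint\{(\sigma_{\theta'}/\sigma_\theta)^2(u)-1\}\,h_{y,u}\otimes h_{y,u}\,u^{-d-1}\,dy\,du .$$

The likelihood ratio of the traces is then $E(\mathcal L\mid Y)$. By Lemma 3.1(b) and Minkowski's inequality,

$$\limsup_{\theta'\to\theta}\frac{d_H(P_{\sigma_{\theta'}},P_{\sigma_\theta})}{|\theta'-\theta|}\le\int_0^1\Big|\log\frac{\sigma_1}{\sigma_0}\Big|\,\big\|E\{S(u,\mathbb T)\mid Y\}\big\|_2\,\frac{du}u .$$

A bound on the left side, valid at every $\theta$, also bounds $d_H(P_{\sigma_0},P_{\sigma_1})$. It therefore suffices to prove that

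$$\big\|E\{S(u,\mathbb T)\mid Y\}\big\|_2\le C\ell^{-d/2}\min\{(u/\ell)^\kappa,(\ell/u)^{d/2}\}. \tag{3.7}$$

#### *Peaks.*

Until the last step of the proof, measure length in units of $\ell$ and height in units of $\sigma(\ell)$. Scales now run over $(0,N]$, where $N=1/\ell$, and $\sigma(1)=1$. Fix a cube $Q$ with side in $[\frac12,1]$, and a scale $\delta\le\delta_0$, where $\delta_0$ is a sufficiently small constant.

Let $v\le1$. By (2.3), $v^{H_2}/A\le\sigma(v)\le Av^{H_1}$. The derivatives of $X_{v,N}$ of order $j=1,2,3$ have standard deviation at most $C\sigma(v)v^{-j}$. Except with probability $Cv^{-d}e^{-m^2/C}$,

$$|X_{0,v}|\le m\sigma(v)\quad\text{and}\quad|\nabla X_{v,N}|\le m\sigma(v)/v\qquad\text{on }Q^6. \tag{3.8}$$

Let $W'$ be an independent white noise on $Q$. For $E\subset Q$ put

$$U_E=\mathcal K\Big\{\delta^{-d/2}\int_Eh_{y,\delta}\,W'(dy)\Big\}=\sigma(\delta)\delta^{-d/2}\int_E\psi\Big(\frac{\cdot-y}{\delta}\Big)W'(dy).$$

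If $E$ is independent of $W'$, then $U_E$ obeys both bounds in (3.8) for $v=\delta$, with an exceptional probability of the same order.

Call $s$ an *$a$-peak* of a continuous function $F$ if

$$F(t)\le F(s)+a|t-s|\qquad\text{for }t\in B(s,1).$$

Call $s$ *wild* if the oscillation of $F$ on $B(s,1)$ is at least $\log(1/\delta)$. Put $\Lambda=2A\log(1/\delta)$, and let $a$ be uniform on $[\Lambda,\Lambda+1]$, independently of everything else. Define the closed set

$$\Pi(F)=\{(s,F(s)):s\text{ is an }a\text{-peak or is wild}\}.$$

If $s$ is a contact point for position $t$, then $X(s+x)-X(s)\le\phi(s-t+x)-\phi(s-t)$ for all $x$. In particular, $\phi(s-t)-\min_{B(s-t,1)}\phi$ is at most the oscillation of $X$ on $B(s,1)$. By (2.4), $s$ is wild or is a $\Lambda$-peak. Hence *$Y$ is a function of $\Pi(X)$.*

**LEMMA 3.3.** *Let $F$ and $F'$ have no wild points in $Q^4$.*

(a) *If $s\in Q^3$, any maximiser $s'$ of $F(t)-a|t-s|$ over $B(s,1)$ is an $a$-peak of $F$.*

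(b) *If $\{F\neq F'\}$ lies in $Q^1$ and contains no $a$-peak of either function, then $\Pi(F)=\Pi(F')$.*

PROOF. (a) Since $s$ is not wild, $|s'-s|\le\frac12$. The triangle inequality then gives the peak condition for $|t-s'|\le\frac12$. For $\frac12<|t-s'|\le1$ it holds because $s'$ is not wild.

(b) Only points of $Q^2$ can be affected. Suppose that such a point $s$ is a peak of $F'$ but not of $F$. Then $F(s)=F'(s)$, and the peak $s'$ given by (a) satisfies $F(s')>F'(s)+a|s'-s|\ge F'(s')$. This contradicts the hypothesis. The converse is symmetric. □

For $0<v\le R\le1$ and $m\ge1$, let $\mathcal E_s(v,R;m)$ be the event that

$$X_{v,R}(t)-X_{v,R}(s)\le m\{\sigma(v)+|t-s|\,\sigma(R)/R\}\qquad\text{for all }t\in B(s,R).$$

**LEMMA 3.4.** *There is a constant $p_0=p_0(H_1,H_2)$ such that $P\{\mathcal E_s(v,R;m)\}\le C_\eta m^{p_0}(v/R)^{d-\eta}$.*

PROOF. By rescaling, take $R=\sigma(R)=1$ and $s=0$. Put $Z=X_{0,1}$ and $\mu=Cm\log(2/v)$. The field $X_{0,v}$ is independent of $X_{v,1}$ and satisfies (3.8). So the probability in question is at most twice that of the event

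$$Z(t)-Z(0)\le\mu\{\sigma(v)+|t|\}\qquad\text{for }|t|\le1. \tag{3.9}$$

Let $v'=(A\mu)^{1/H_1}v$ and $\rho=\frac12\mu^{-1/(1-H_2)}$. We may assume that $v'\le\rho$, since otherwise the claim is trivial. Then $\sigma(v')\ge\mu\sigma(v)$. Define

$$g(t)=2\sigma(v')\chi(t/v')+\mu\sum_{j\ge0}2^{1-j}\rho\,\chi(2^jt/\rho).$$

Applying Lemma 3.2 to each term gives $g=\mathcal Kh$, with $h$ supported at scales at most 1 and $\|h\|\le C+C\mu\rho^{1-H_2}\le C$. For $v'\le|t|\le2\rho$ we have $g(0)-g(t)\ge2\sigma(v')+\mu|t|$.

Let $\mathcal M_s$ be the event that the maximum of a field on $B(s,v')$ exceeds its maximum on $\{v'\le|t-s|\le2\rho\}$. Under (3.9), the field $Z+g$ satisfies $\mathcal M_0$. The events $\mathcal M_s$ and $\mathcal M_{s'}$ are disjoint when $2v'<|s-s'|\le\rho$. By stationarity, $Z$ therefore satisfies $\mathcal M_0$ with probability at most $C(v'/\rho)^d$. Lemma 3.1(a) completes the proof. □

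We shall use three further scales, each a power of $\delta$:

$$b=\delta^{H_1^3/400},\qquad w=b^{12/H_1},\qquad\tau=w^3 .$$

For $v\le b$, call a point $s\in v\mathbb Z^d\cap Q^4$ *$v$-high* if

- $v\ge\delta$ and $\mathcal E_s(v,1;\log^2v)$ occurs; or
- $v<\delta$ and both $\mathcal E_s(v,\delta;\log^2v)$ and $\mathcal E_s(\delta,1;\log^2v)$ occur.

This property depends only on the noise at scales greater than $v$. By Lemma 3.4 and the independence of disjoint ranges of scales,

$$P(s\text{ is }v\text{-high})\le C_\eta v^{d-\eta}. \tag{3.10}$$

**LEMMA 3.5.** (a) *Let $v\le b$ and $F=X+\epsilon^{1/2}U_E$, where $0\le\epsilon\le1$ and $E$ is independent of $W'$. Except with probability $O(v^\infty)$, every point of $v\mathbb Z^d$ within $5v$ of a $(\Lambda+1)$-peak of $F$ in $Q^3$ is $v$-high.*

(b) *The number $K$ of $\delta$-high points satisfies $EK^2\le C_\eta\delta^{-\eta}$.*

PROOF. (a) Put $m=\log(1/v)$, so that $\Lambda\le Cm$. Except with probability $O(v^\infty)$, (3.8) holds at the scales $v$, $\delta$ and 1, as do the corresponding bounds on $U_E$. Then $F$ oscillates by at most $Cm\sigma(v)$ on balls of radius $5v$, and by at most $Cm$ on $Q^6$. If $s$ is within $5v$ of a peak, it follows that

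$$F(t)-F(s)\le Cm\{\sigma(v)+|t-s|\}\qquad\text{on }B(s,1).$$

For each pair $(v',R)$ in the definition of a high point, write $X_{v',R}=F-X_{0,v'}-X_{R,N}-\epsilon^{1/2}U_E$. Each subtracted term either is bounded by $Cm\sigma(v')$ or has gradient bounded by $Cm\sigma(R)/R$. So $\mathcal E_s(v',R;Cm)$ occurs, and $Cm\le m^2$ when $\delta_0$ is small.

(b) Pairs at distance less than $20\delta$ contribute at most $C\,EK$, which is controlled by (3.10). For any other pair $s,s'$, choose a dyadic $R$ with $10R\le|s-s'|<20R$. Put $m=\log^2\delta$. Except with probability $O(\delta^\infty)$, (3.8) holds at the scales $\delta$, $R$ and 1. If both points are high, then the events

$$\mathcal E_s(R,1;Cm),\qquad\mathcal E_s(\delta,R;Cm),\qquad\mathcal E_{s'}(\delta,R;Cm)$$

all occur. They depend on disjoint parts of the noise. By Lemma 3.4 their joint probability is at most $C_\eta\delta^{2d-\eta}R^{-d}$. Summing over pairs gives $C_\eta\delta^{-\eta}\log(1/\delta)$, and $\eta$ is arbitrary. □

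#### *The law of the peaks.*

Divide $Q$ into congruent cubical *cells* with side in $[b/2,b]$. Given $0\le\epsilon\le1$, put $F=X+\epsilon^{1/2}U_Q$. Say that the configuration $(W,W',a)$ is *regular* for $F$ if the following hold.

(R1) There are no wild points in $Q^4$. On $Q^5$ we have $|U_Q|\le\delta^{H_1/2}$, $|F-X_{w,N}|\le b^6$, and $|F(t)-F(t')|\le|t-t'|^{H_1/2}$ whenever $|t-t'|\le w$.

(R2) Distinct $(\Lambda+1)$-peaks in $Q^3$ are more than $10b$ apart.

(R3) No such peak lies within $4b^2$ of the boundary of a cell.

(R4) Every $a$-peak in $Q^3$ is an $(a-b^3)$-peak.

**LEMMA 3.6.** *For some $\kappa_0>0$, regularity fails with probability at most $C\delta^{\kappa_0}$, uniformly in $\epsilon$.*

PROOF. Note that $b^6=w^{H_1/2}$. Apply (3.8), with $m=\log(1/v)$, at the scales $v=2^{-j}w$, $j\ge0$. Apply it also at scale 1 and to $U_Q$, with $m=C^{-1}\log(1/\delta)$. This shows that (R1) fails with probability $O(\delta^\infty)$.

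For (R2), let $v=2^{-j}b$ and suppose that two peaks are at a distance in $(5v,10v]$. Their nearest points $s,s'$ in $v\mathbb Z^d$ satisfy $3v<|s-s'|\le12v$. Except with probability $O(v^\infty)$, the point $s$ is $v$-high. The peak conditions imply that

$$\Big|\max_{B(s,v)}F-\max_{B(s',v)}F\Big|\le C\Lambda v. \tag{3.11}$$

By Lemma 3.2, $\chi\{(\cdot-s)/2v\}=\mathcal Kh$, with $h$ supported at scales at most $v$ and $\|h\|\le C/\sigma(v)$. Condition on $W'$ and on the component of $W$ orthogonal to $h$. This fixes the $v$-high points. The difference in (3.11) becomes a constant plus a normal variable with standard deviation $1/\|h\|$. So (3.11) has conditional probability at most $C\Lambda v/\sigma(v)$. Summing over $s,s'$ and using (3.10) gives $C_\eta\Lambda v^{1-H_2-\eta}$. The sum over $j\ge0$ is at most $Cb^{(1-H_2)/2}$.

For (R3), take $v=b^2$. At most $Cbv^{-d}$ grid points lie within $5v$ of the boundary of a cell. By Lemma 3.5(a) and (3.10), the failure probability is at most $Cb^{1/2}$.

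Finally, under (R2) there are at most $Cb^{-2}$ peaks in $Q^3$. Each violates (R4) only for $a$ in an interval of length $b^3$. This contributes at most $Cb$. □

Define the enlarged data

$$\mathcal D(F)=\big(a,\ \Pi(F),\ \text{the restriction of }W\text{ to the complement of }Q^1\times(0,1]\big).$$

**LEMMA 3.7.** *For some $\kappa_1>0$ and all $0\le\epsilon\le1$, the laws of $\mathcal D(X)$ and $\mathcal D(X+\epsilon^{1/2}U_Q)$ are within $C\delta^{\kappa_1}$ in total variation.*

PROOF. Attach to the cells independent vectors $(x_k,z_k)$, uniform on $[-\tau,\tau]^{d+1}$. Let $\mathcal J$ be the operation that translates the points of $\Pi$ lying over cell $k$ by $(x_k,z_k)$, for every $k$. We show that $\mathcal J$ hardly changes the law of the data, and that it hides the effect of $U_Q$.

*Step 1: near invariance under $\mathcal J$.* Write $F=X_{w,N}+G$. Within each cell $k$, translate $W'$, and $W$ at scales at most $w$, cyclically by $x_k$. This preserves their laws. It changes $G$ to a field $\tilde G$ such that $\tilde G(t+x_k)=G(t)$ whenever $t$ lies in cell $k$ at distance at least $b^2$ from its boundary.

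Let $\chi_k$ be a smooth cutoff, supported in cell $k$ and equal to 1 at those points $t$, whose derivatives of order $j$ are $O(b^{-2j})$. Put

$$g(t)=\sum_k\chi_k(t)\{X_{w,N}(t-x_k)-X_{w,N}(t)+z_k\},\qquad\tilde F=X_{w,N}+\tilde G+g .$$

Given the $(x_k,z_k)$, the derivative bounds for $X_{w,N}$ yield $E(\|g\|_2+w^2\|\nabla^2g\|_2)\le C\tau\sigma(w)/w$. By Lemma 3.2, $g=\mathcal Kh$, where $h$ is supported in $Q^1\times(0,w]$ and $E\|h\|\le C\tau w^{-2}=Cw$.

The function $h$ depends only on the $(x_k,z_k)$ and the noise at scales greater than $w$. By Lemma 3.1(a), $\tilde F$ therefore arises from a configuration whose law is within $Cw$ of the original one. The noise recorded in $\mathcal D$ is unchanged.

Suppose that both configurations are regular. Let $s\in Q^3$ be an $a$-peak of $F$. Put $(x,z)=(x_k,z_k)$ if $s$ lies in cell $k$, and $(x,z)=(0,0)$ if $s\notin Q$. By (R3) and (R1), respectively,

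$$\tilde F(t+x)=F(t)+z\ \text{ on }B(s,b^2),\qquad|\tilde F(t+x)-F(t)|\le3b^6\ \text{ on }B(s,1).$$

By (R4), the peak inequality for $F$ holds outside $B(s,b^2)$ with a margin of at least $b^5>6b^6$. Hence $s+x$ is an $a$-peak of $\tilde F$, with height $F(s)+z$. The same argument runs from $\tilde F$ to $F$, and nothing changes outside $Q^3$. Thus $\mathcal D(\tilde F)=\mathcal J\mathcal D(F)$. By Lemma 3.6,

$$d_{TV}\{\mathcal D(F),\mathcal J\mathcal D(F)\}\le C(w+\delta^{\kappa_0}). \tag{3.12}$$

Taking $\epsilon=0$ gives the same bound for $X$.

*Step 2: comparison of $X$ and $F$.* Suppose that the configuration is regular for both. The margin argument just given shows that $X$ and $F$ have the same peaks, with the same heights, outside $Q$.

Let $s\in Q$ be an $a$-peak of $X$, and let $s'$ be the peak of $F$ supplied by Lemma 3.3(a). By (R1) and (R4),

$$X(s)-\delta^{H_1/2}\le F(s')-a|s'-s|\le X(s)-b^3|s'-s|+\delta^{H_1/2}.$$

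Therefore $|s'-s|\le\delta^{H_1/4}$, and by (R1), $|F(s')-X(s)|\le2\delta^{H_1^2/8}$. By (R3), $s$ and $s'$ lie in the same cell. Reversing the roles of $X$ and $F$, and using (R2), we see that the two fields occupy the same cells, with one peak in each.

Given the configuration, $\mathcal J\mathcal D(X)$ and $\mathcal J\mathcal D(F)$ are thus generated by products of at most $Cb^{-2}$ uniform distributions with nearly equal centres. Their total variation distance is at most $Cb^{-2}\delta^{H_1^2/8}/\tau\le Cw$. Combining this with (3.12) and Lemma 3.6 proves the lemma. □

**LEMMA 3.8.** *For some $\kappa_2\in(0,1]$, we have $\|E\{S(\delta,Q)\mid\mathcal D(X)\}\|_2\le C\delta^{\kappa_2}$.*

PROOF. Let $Q_*$ be the set of $y\in Q$ whose nearest point in $\delta\mathbb Z^d$ is $\delta$-high. It is determined by the noise at scales greater than $\delta$, and $|Q_*|\le K\delta^d$. Put $S'=S(\delta,Q_*)$ and $S''=S(\delta,Q\setminus Q_*)$. Let $\Phi$ be any function of the data with $|\Phi|\le1$.

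For fixed $y\in Q$, resample the component of $W$ along $h_{y,\delta}$, and call the resulting field $X^y$. It has the same law as $X$ and the same high points, and differs from $X$ only on $B(y,\delta)$. By Lemmas 3.5(a) and 3.3(b), the event that $y\notin Q_*$ and $\mathcal D(X^y)\ne\mathcal D(X)$ has probability $O(\delta^\infty)$. The centred variable $S_{y,\delta}$ is independent of the pair $(Q_*,\mathcal D(X^y))$. Hence

$$E\big[S_{y,\delta}\,1(y\notin Q_*)\,\Phi\{\mathcal D(X)\}\big]=O(\delta^\infty).$$

Integration over $y$ gives $\|E(S''\mid\mathcal D)\|_1=O(\delta^\infty)$. Also $\|S''\|_4\le C\delta^{-d/2}$, by (3.6).

Next, condition on the noise at scales greater than $\delta$. Adding $\epsilon^{1/2}U_{Q_*}$ to $X$ amounts to giving the remaining noise covariance $\mathrm{Id}+\epsilon\Gamma$, where

$$\Gamma=\delta^{-d}\int_{Q_*}h_{y,\delta}\otimes h_{y,\delta}\,dy,\qquad|\Gamma|^2\le CK .$$

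By Lemma 3.1(b),

$$E\Phi\{\mathcal D(X+\epsilon^{1/2}U_{Q_*})\}-E\Phi\{\mathcal D(X)\}=\tfrac12\epsilon\,E[S'\Phi\{\mathcal D(X)\}]+O(\epsilon^2EK).$$

Lemmas 3.5(a) and 3.3(b) allow us to replace $U_{Q_*}$ by $U_Q$, at a cost of $O(\delta^\infty)$. Lemma 3.7 then bounds the left side by $C\delta^{\kappa_1}$. Take $\epsilon=\delta^{\kappa_1/2}$, and take $\eta=\kappa_1/4$ in Lemma 3.5(b). We obtain

$$\|E(S'\mid\mathcal D)\|_1\le C\delta^{\kappa_1/4},\qquad\|S'\|_4^4\le C\,EK^2\le C\delta^{-\kappa_1/4}.$$

Apply the inequality $\|Z\|_2\le\|Z\|_1^{1/3}\|Z\|_4^{2/3}$ to each of the two conditional expectations. This gives the lemma with $\kappa_2=\min(1,\kappa_1/24)$. □

#### *Completion of the proof.*

Consider a family of cubes $Q$ at mutual distances greater than 6. Let $\mathcal O$ consist of $a$ and the noise outside all the boxes $Q^1\times(0,1]$. The noise in the box belonging to $Q$ affects $\Pi(X)$ only over $Q^3$, and no other box affects $\Pi(X)$ there.

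Given $\mathcal O$, the pairs formed by $S(\delta,Q)$ and the part of $\Pi(X)$ over $Q^3$ are therefore independent, and each $S(\delta,Q)$ has mean zero. It follows that the variables $E\{S(\delta,Q)\mid\mathcal O,\Pi(X)\}$ are orthogonal. Each has norm at most $C\delta^{\kappa_2}$, by Lemma 3.8.

Return to the original units, and let $D$ be a unit cube of $\mathbb T$. After rescaling, $D$ splits into $O(\ell^{-d})$ cubes $Q$, which fall into a bounded number of such families. Since $Y$ is a function of $\Pi(X)$,

$$\|E\{S(u,D)\mid Y\}\|_2\le C\ell^{-d/2}(u/\ell)^{\kappa_2},\qquad u\le\delta_0\ell. \tag{3.13}$$

Let $m$ be the distance from $D$ to the origin in $\mathbb T$. If $m>10$, the trace computed using only $|s|\le m-5$ is independent of $S(u,D)$. By (3.5), it equals $Y$ except with probability $Ce^{-m^2/C}$. This and (3.6) bound the $L^1$ norm of $E\{S(u,D)\mid Y\}$ by $Cu^{-d/2}e^{-m^2/C}$. Interpolating with the $L^4$ bound (3.6), we obtain for all $m$ and $u$

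$$\|E\{S(u,D)\mid Y\}\|_2\le Cu^{-d/2}e^{-m^2/C}. \tag{3.14}$$

For $u>\delta_0\ell$, summing (3.14) over $D$ gives (3.7). For $u\le\delta_0\ell$, first take the geometric mean of (3.13) and (3.14), with weight $\kappa_2/4$ on the latter, and then sum. This gives (3.7) with $\kappa=\kappa_2/2$, and proves Theorem 2.2. □

### 3.3. *Proof of Theorem 2.3.*

The upper bound is Theorem 2.1. For the lower bounds, note that the spectral density of (2.2) is

$$f(\omega)=(2\pi)^{-d}\int_0^1\sigma(u)^2u^{d-1}\hat\psi(u\omega)^2\,du .$$

Suppose that $\sigma(u)^2u^{-\alpha}$ is bounded above and below, and equals a constant plus $O(u^\beta)$. The substitution $x=u|\omega|$ and the rapid decay of $\hat\psi$ then show that $f\in\mathcal F(\alpha,\beta,L)$ for all large $L$.

Let $\alpha$ be the left endpoint of $J$, and put $\ell=\ell(\alpha)$ and $\sigma_0(u)=u^{\alpha/2}$. Let $c_1>0$ be a small constant.

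For (i), take

$$\sigma_1(u)=u^{\alpha/2}(u/\ell)^{\epsilon/2},\qquad\epsilon=c_1\ell^{d/2}.$$

Since $\ell^{-\epsilon}\to1$, the corresponding spectral density lies in $\mathcal F(\alpha+\epsilon,\beta,L)$. Theorem 2.2 gives $d_H\le C\ell^{-d/2}\epsilon=Cc_1$.

For (ii), define $\lambda$ by $\lambda^{\beta+\kappa}=c_1\ell^{d/2+\kappa}$, so that $\lambda<\ell$. Take

$$\sigma_1(u)=u^{\alpha/2}\min(1,u/\lambda)^{\epsilon/2},\qquad\epsilon=\lambda^\beta .$$

Then $\sigma_1(u)^2u^{-\alpha-\epsilon}=\max(u,\lambda)^{-\epsilon}$. This differs from $\lambda^{-\epsilon}$ by at most $C\epsilon(u/\lambda)^\beta=Cu^\beta$, so the spectral density again lies in $\mathcal F(\alpha+\epsilon,\beta,L)$. Theorem 2.2 gives $d_H\le C\ell^{-d/2}\epsilon(\lambda/\ell)^\kappa=Cc_1$. In this case $\epsilon$ is of order $\ell^{\beta(d/2+\kappa)/(\beta+\kappa)}$, and the exponent is less than $d/2$.

In both cases choose $c_1$ so that $d_{TV}\le d_H\le\frac12$. Every estimator then has error at least $\epsilon/2$, with probability at least $\frac14$, under one of the two models. Since $\ell(\alpha+\epsilon)\le\ell$, we obtain $\mathcal R(r)\ge\ell^{-d}\epsilon^2/16$. The argument uses the tip only through (2.4), and so applies equally to $|v|^p/r$. □

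### 3.4. *Proof of Theorem 2.4.*

(i) The Lipschitz bound is Theorem 2.2 with $\ell=1$. A sequence of estimators consistent at both $\alpha$ and $\alpha'$ would force $d_{TV}(P_\alpha,P_{\alpha'})=1$, which is false when the two indices are close.

By continuity in total variation, every $P_\alpha$ is absolutely continuous with respect to a mixture that gives positive weight to each rational index. The events $\{\tilde\alpha=\alpha\}$ are disjoint, so only countably many have positive probability under that mixture.

(ii) Put $H=\alpha/2$, and write $y(x)$ for the trace along the first axis. Let $M(x)$ be the maximum of $X$ on

$$R(x)=[-\rho,\rho+x]\times[-\rho,\rho]^{d-1}.$$

For overlapping sets, the maxima over the union and the intersection sum to at most the sum of the two separate maxima. By stationarity, $EM(x)$ is therefore concave. Hence $E\{M(\delta)-M(-2\delta)\}\le C\delta$ for small $\delta$.

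Choose $O(\delta^{1-d})$ points $s_j$, spaced $\delta$ apart with first coordinate $\rho+\delta/2$, such that the balls $B(s_j,\delta)$ cover $R(\delta)\setminus R(0)$. If $y(\delta)>y(0)$, then $M(\delta)$ is attained in some $B(s_j,\delta)$. Call this event $E_j$.

By (2.1), the function $\delta^H\chi\{(\cdot-s_j)/2\delta\}$ has bounded Cameron–Martin norm. Adding it maps $E_j$ into the event $E_j'$ that the maximum over $R(\delta)\cap B(s_j,2\delta)$ exceeds the supremum over the rest of $R(\delta)$ by at least $\delta^H$. The events $E_j'$ have bounded overlap, and each implies $M(\delta)-M(-2\delta)\ge\delta^H$. By Markov's inequality, $\sum P(E_j')\le C\delta^{1-H}$. Lemma 3.1(a) and Hölder's inequality now give

$$P\{y(\delta)>y(0)\}\le C_\eta\sum_jP(E_j')^{1-\eta}\le C_\eta\delta^{1-H-2\eta}.$$

Reflection gives the same bound for a decrease. By stationarity and the Borel–Cantelli lemma, at most $2^{n(H+3\eta)}$ of the increments on the grid of width $2^{-n}$ are nonzero, for all large $n$.

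Also $y(1)\ne y(-1)$ with probability 1. Indeed, these are maxima over disjoint compact sets, and the Cameron–Martin space contains a function equal to 1 on one set and 0 on the other. Hence, for all large $n$,

$$\Delta_n\ge|y(1)-y(-1)|\,2^{-n(H+3\eta)}.$$

Finally, $Y$ inherits from $X$ Hölder continuity of every order less than $H$, which gives the matching upper bound on $\Delta_n$. Letting $\eta\downarrow0$ completes the proof. □
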